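# Attention Patterns Can Be Learned at the Parametric Rate through Arbitrary Unknown Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gated attention inserts a nonlinearity into each head, either on the values or on the attention output. Its statistical theory assumes that this nonlinearity is known, smooth and strongly identifiable. We ask whether an unrestricted gate can disguise one attention pattern as another, and show that it cannot. Give every head its own unknown continuous gate, which may also depend on the query. With at least four tokens, a single output entry determines the number of heads and all query-key matrices, for either gate position. For a smooth but unknown design density, the matrices can be estimated at the optimal rate $n^{-1/2}$. This holds uniformly over classes on which the layer itself cannot be estimated at any rate. Identifiability fails for value gates on three tokens, and at every sequence length if both positions are gated at once. The proofs rest on a differential operator that separates the heads and does not depend on their gates.

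## 1 Introduction

An attention head decides where to look through its query-key matrix, and what to report through its value and output projections. In standard multi-head attention the second step is linear. Qiu et al. [2] found that gating it improves language models, particularly after the value projection or after the scaled dot-product attention (SDPA) output.

Nguyen et al. [1] study these two positions, which they call Settings I and II, as hierarchical mixtures of experts. They give polynomial estimation rates when the number of heads is known and the activation is a known, twice differentiable function satisfying a strong identifiability condition. Their examples include the sigmoid and tanh with a nonzero bias.

Making the readout nonlinear raises a question that is absent for linear heads. *If the gates are unrestricted, can they compensate for looking in the wrong place?* The freedom is large, since finitely many matrix entries are now accompanied by an unknown function of $2d$ variables in each head. In the simpler model of sums of ridge functions, such compensation does occur: polynomial profiles can hide the directions [8].

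**Contributions.** We answer the question for both gate positions.

*1. Identifiability without a condition on the activation.* Four tokens identify all query-key matrices, for any number of heads, any dimension and any continuous gates (Theorem 1). We assume only that the matrices are distinct and that each head depends on its context. The theorem does not extend to three tokens or to doubly gated heads (Proposition 1).

*2. Stability in a weak norm.* The matrices are locally Lipschitz functions of the layer, even when layers are compared in a negative Sobolev norm (Theorem 2).

*3. Optimal sample complexity.* The matrices can be recovered to error $\epsilon$ from $\mathcal O(\epsilon^{-2})$ samples, and this order is optimal (Theorem 3). The estimator knows neither the gates, nor a modulus of continuity for them, nor the number of heads, nor the design density.

**Notation.** We write $[H]=\{1,\dots,H\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The Jacobian with respect to $x$ is $D_x$. A *thin set* is the zero set of a real-analytic function, not identically zero, defined on the whole Euclidean space. Constants $c,C>0$ may change between lines.

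## 2 Related Work

**Identifiability of attention.** For linear readouts, Tran et al. [3] proved that heads with distinct query-key matrices are independent. Kim and Kim [4] showed that three tokens and one scalar output suffice, and gave a recovery algorithm using chosen inputs. Konda [5] identifies full decoders with linear values and a known feed-forward activation. The readouts in these results form known finite-dimensional families. We borrow the idea of separating heads by complex singularities, which appears in [1, 4, 5]. It does not apply directly here, because a continuous gate need not have an analytic continuation.

**Attention with unknown nonlinearities.** Zucker et al. [6, 7] obtain minimax rates when an unknown Hölder function acts on the scores and the softmax denominator is removed. Their target is the interaction kernel. We keep the softmax and estimate the individual matrices.

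**Webs and index models.** Identities $\sum_h\psi_h(m_h)=0$ with unknown $\psi_h$ are studied in web geometry as abelian relations. Eliminating the unknown functions by differentiation goes back to Abel; see [9]. Decomposing relations under a continuous symmetry is an idea of Marín, Pereira and Pirio [10]. We obtain such a symmetry as a limit of self-attention, and treat colliding pairs of heads to get stability. Moving derivatives off the regression function is the principle of average derivative estimation [11]. Our selection of the number of heads follows minimum-distance methods for mixtures [12].

## 3 Preliminaries

**Table 1.** Guarantees for the query-key matrices. The rates of [1] are stated for a relaxation with untied expert parameters.

| Work | Readout of a head | Guarantee |
|---|---|---|
| [4] | Linear | Identifiable from three tokens |
| [1] | Known strongly identifiable activation | $(\log n/n)^{1/4}$ to $(\log n/n)^{1/2}$, number of heads known |
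| Theorems 1 and 3 | Unknown continuous function | Identifiable from four tokens; $n^{-1/2}$, number of heads unknown |

**Attention with arbitrary gates.** Let $\mathcal X\subset\mathbb R^d$ be a bounded open cube. Put $\Omega=\mathcal X^N$ and $\bar d=Nd$. The input is $X=(x_0,\dots,x_{N-1})$, and we observe one output coordinate at the query token $q=x_0$. For a query-key matrix $P=W_QW_K^\top/\sqrt{d_v}\in\mathbb R^{d\times d}$, set
$$
Z_P(X)=\sum_{j=0}^{N-1}e^{q^\top Px_j},\qquad m_P(X)=\frac1{Z_P(X)}\sum_{j=0}^{N-1}e^{q^\top Px_j}x_j .
$$
A *gate* is any continuous function $\psi:\overline{\mathcal X}\times\overline{\mathcal X}\to\mathbb R$. It absorbs the value and output projections. The corresponding head is
$$
\begin{aligned}
\text{Setting I (value gate):}\quad&F_{P,\psi}(X)=\frac1{Z_P(X)}\sum_{j=0}^{N-1}e^{q^\top Px_j}\,\psi(q,x_j),\\
\text{Setting II (SDPA gate):}\quad&F_{P,\psi}(X)=\psi\big(q,m_P(X)\big).
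\end{aligned}
$$
One setting is fixed throughout each statement. A *layer* $G=\{(P_h,\psi_h)\}_{h\in[H]}$, with $H\ge1$, computes $g_G=\sum_hF_{P_h,\psi_h}$.

**Examples.** The gated layers of [1] have $\psi(q,z)=\sum_k\omega_k\varphi(v_k^\top z)$. Here any continuous $\varphi$ and any number of channels are allowed. The multiplicative output gate of [2] is $\psi(q,z)=\sum_k\omega_k\,\mathrm{sigmoid}(w_k^\top q)\,v_k^\top z$. Linear readouts and per-head neural networks are also covered.

**Definition 1.** A layer is *reduced* if its matrices are pairwise distinct and none of its heads is a function of $q$ alone on $\Omega$.

Both requirements are needed. Heads with equal matrices can be merged, and a function of $q$ alone can be produced with any matrix.

## 4 Identifiability of Gated Attention

**Theorem 1.** *Let $N\ge4$, in Setting I or II. If reduced layers $G,G'$ satisfy $g_G=g_{G'}$ on $\Omega$, then they have the same number of heads. After relabeling, $P_h=P_h'$ for every $h$, and $F_{P_h,\psi_h}-F_{P'_h,\psi'_h}$ is a function of $q$ alone.*

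The proof is in Appendix A.2. The matrices may be singular, proportional, opposite or zero. The remaining ambiguity is unavoidable, since a function of the query can be moved from one gate to another.

The next result, proved in Appendix B.4, shows two ways in which gates can disguise a head.

**Proposition 1.**

*(a) Theorem 1 fails in Setting I for $N=3$. For every $P\ne0$, some reduced layer with the single matrix $-P$ computes the same function as a reduced layer with matrices $P$ and $0$.*

*(b) For every $N$ there is a vector-valued polynomial map $V$ with the following property. For any $P$, every continuous function on $\overline\Omega$ that is symmetric in $x_1,\dots,x_{N-1}$ can be written as*
$$
\psi\Big(q,\;Z_P^{-1}\sum_je^{q^\top Px_j}V(x_j)\Big)
$$
*with $\psi$ continuous. Thus one doubly gated head with an arbitrary matrix can reproduce any layer.*

## 5 Sample Complexity of Gated Attention

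Without a modulus of continuity, we cannot first estimate the layer in $L^2$ and then invert. We instead invert from a norm in which estimation is easy.

### 5.1 Stability

**Problem setup.** Fix $B>0$. Let $\mathcal G_H$ be the set of layers with at most $H$ heads such that $\|P_h\|\le B$ and $\|\psi_h\|_\infty\le B$. The loss $\mathcal L(G,G')$ is the Hausdorff distance between the sets $\{P_h\}$ and $\{P'_h\}$.

Let $(e_{\mathbf k})_{\mathbf k\in\mathbb Z^{\bar d}}$ be the orthonormal Fourier basis of $L^2(\Omega)$, and define
$$
\|f\|_{\mathrm w}^2=\sum_{\mathbf k}(1+\|\mathbf k\|)^{-2\bar d}\,|\langle f,e_{\mathbf k}\rangle|^2 .
$$
The weights are summable, and $\|f\|_{\mathrm w}\le\|f\|_{L^2(\Omega)}$. By Cauchy–Schwarz,
$$
\Big|\int fT\Big|\le C\|f\|_{\mathrm w}\|T\|_{C^{\bar d}}\qquad\text{for }T\in C_c^\infty(\Omega).\tag{1}
$$
Fix a reduced layer $G^*\in\mathcal G_{H^*}$ with $H^*$ heads, and set
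$$
\mathcal N_\rho=\{G\in\mathcal G_{H^*}:\|g_G-g_{G^*}\|_{\mathrm w}\le\rho\}.
$$

**Theorem 2.** *Let $N\ge4$, in Setting I or II. There are $\rho,C>0$ such that every layer in $\mathcal N_\rho$ has exactly $H^*$ heads, and*
$$
\mathcal L(G,G')\le C\,\|g_G-g_{G'}\|_{\mathrm w}\qquad\text{for all }G,G'\in\mathcal N_\rho .
$$

The proof is in Appendix A.3.

### 5.2 Estimation

**Assumptions.** We observe i.i.d. inputs $X_1,\dots,X_n$ and, whenever $X_i\in\Omega$, the response $Y_i=g_G(X_i)+\varepsilon_i$.

**(A.1)** The errors are i.i.d. centered Gaussians of variance $\sigma^2>0$, independent of the inputs.

**(A.2)** On a neighborhood of $\overline\Omega$, the inputs have an unknown density $p\in C^{\bar d}$ with $p\ge1/B$.

The tokens within an input may be dependent. For suitable $B$, (A.2) covers nondegenerate Gaussian designs. It also covers the uniform design on a cube, by taking $\mathcal X$ slightly smaller.

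**Minimum-distance estimation.** Take $n$ even. From the first half of the inputs, form a kernel density estimate $\hat p$ with bandwidth $n^{-1/(2\bar d)}$. The kernel is bounded and compactly supported, has integral one, and has vanishing moments of orders $1,\dots,\bar d-1$. Put $\tilde p=\max\{\hat p,1/(2B)\}$, and let $\hat g$ be the Fourier series with coefficients
$$
\hat c_{\mathbf k}=\frac2n\sum_{i>n/2,\ X_i\in\Omega}\frac{Y_i\,\overline{e_{\mathbf k}(X_i)}}{\tilde p(X_i)} .
$$
The series converges in $\|\cdot\|_{\mathrm w}$. Let $\widehat H$ be the least $H$ such that $\inf_{G'\in\mathcal G_H}\|g_{G'}-\hat g\|_{\mathrm w}\le n^{-1/4}$, or $1$ if there is none. From a countable dense subset of $\mathcal G_{\widehat H}$, choose the first $\widehat G_n$ that attains the corresponding infimum to within $n^{-1/2}$.

**Theorem 3.** *Let $N\ge4$, in Setting I or II. Assume (A.1) and (A.2), and take $\rho$ from Theorem 2. For all large $n$,*
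$$
\sup_{G\in\mathcal N_{\rho/2}}\Big\{\mathbb E_G\,\mathcal L(\widehat G_n,G)+\mathbb P_G(\widehat H\ne H^*)\Big\}\le Cn^{-1/2}.
$$
*If the matrices and gates of $G^*$ have norm strictly below $B$, then, with infima over all estimators,*
$$
\inf_{\widetilde G}\sup_{G\in\mathcal N_{\rho/2}}\mathbb E_G\,\mathcal L(\widetilde G,G)\ge cn^{-1/2},
\qquad
\inf_{\tilde g}\sup_{G\in\mathcal N_{\rho/2}}\mathbb E_G\|\tilde g-g_G\|^2_{L^2(\Omega)}\ge c .
$$

The proof is in Appendix A.4. On one and the same class, the attention patterns are estimable at the parametric rate while the minimax prediction risk does not tend to zero.

### 5.3 Practical implications

*(I.1) Recovering attention patterns needs no special activation.* Since $\mathcal L\le2B$, Theorem 2 gives $\mathcal L(G,G^*)\le C\|g_G-g_{G^*}\|_{L^2(\Omega)}$ on all of $\mathcal G_{H^*}$. Any fit in this class that predicts well therefore has accurate matrices. This includes fits with ReLU, SiLU or unbiased tanh, and the fitted activation may differ from the true one.

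*(I.2) Gating does not change the order of this sample complexity.* Theorem 3 includes ungated attention. It is consistent with the slow rate in [1], whose construction splits a value channel and keeps the score matrices fixed.

*(I.3) Two flexible gates differ sharply from one.* With one gate, the attention patterns are properties of the computed function. With both, Proposition 1(b) shows that the function may reveal nothing about them.

## 6 Discussion

A single gate, however irregular, cannot hide where a head attends once there are four tokens. Our constants depend on $G^*$ and the dimensions and are not explicit. We make no claim of computational efficiency. The gate position is assumed known and common to all heads, and discrete or normalized tokens are not covered. Proposition 1(a) uses query-dependent value gates, and we do not determine whether three tokens suffice in Setting II.

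## A Proofs of Main Results

### A.1 The unmixing lemma

Every head with matrix $P$ satisfies a linear equation $\mathcal E_PF=0$ that does not involve its gate. We call it the *head equation*.

In Setting I, both $Z_P$ and $Z_PF$ are sums of functions that each involve at most one non-query token. Let $\partial_{i,a}$ denote differentiation in coordinate $a$ of $x_i$. The entries of $\mathcal E_PF$ are
$$
Z_P^{-1}\partial_{i,a}\partial_{j,b}(Z_PF)=\partial_{i,a}\partial_{j,b}F+(\partial_{i,a}\log Z_P)\,\partial_{j,b}F+(\partial_{j,b}\log Z_P)\,\partial_{i,a}F,
$$
for $1\le i<j\le3$ and $a,b\in[d]$.

In Setting II, use the linear coordinates
$$
q,\quad x=x_1-q,\quad t=x_2-x_1,\quad x_3-x_2,\quad x_4,\dots,x_{N-1}.
$$
The chain rule gives the equation
$$
\mathcal E_PF=\nabla_tF-R_P^\top\nabla_xF=0,\qquad R_P=(D_xm_P)^{-1}D_tm_P .
$$
Its coefficients are defined off a thin set, because $D_xm_P=(3/N)I$ when all tokens coincide.

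Equations are understood in the sense of distributions, on the part of $\Omega$ where their coefficients are defined. They hold for continuous gates by uniform approximation.

To compare nearby heads, we use the *paired system* with parameters $(P_h,E_h,\delta_h)_{h\in[H]}$:
$$
\mathcal E_{P_h}v_h=0,\qquad
\mathcal E_{P_h+\delta_hE_h}f_h+\frac{\mathcal E_{P_h+\delta_hE_h}-\mathcal E_{P_h}}{\delta_h}\,v_h=0 .\tag{2}
$$
Its coefficients extend analytically to $\delta_h=0$. If $F_h$ and $F_h'$ solve the head equations for $P_h$ and $P_h+\delta_hE_h$, then $f_h=F'_h-F_h$ and $v_h=\delta_hF_h$ solve (2).

**Lemma 1 (Unmixing).** *Let $N\ge4$, let $P_1^\circ,\dots,P_H^\circ$ be distinct, and let $E_1^\circ,\dots,E_H^\circ$ be nonzero. There is a thin set $S$ with the following property. For every $\chi\in C_c^\infty(\Omega\setminus S)$, there are a constant $C$ and a neighborhood of $(P_h^\circ,E_h^\circ,0)_h$ on which all bounded solutions of (2) satisfy*
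$$
\Big\|\int f_h\nabla_{x_1}\chi\Big\|+\Big\|\int v_h\nabla_{x_1}\chi\Big\|\le C\Big\|\sum_{h'}f_{h'}\Big\|_{\mathrm w},\qquad h\in[H].
$$

The proof occupies Appendices B.1–B.3. We record one consequence and one elementary fact.

**Fact 1.** *If bounded solutions $F_h$ of the head equations for distinct matrices sum to zero, then every $\nabla_{x_1}F_h$ vanishes off a thin set.*

This is Lemma 1 with $\delta_h=0$, $v_h=0$, $f_h=F_h$ and any nonzero $E_h^\circ$.

**Fact 2.** *If $F$ is continuous on $\Omega$, symmetric in $x_1,\dots,x_{N-1}$, and $\nabla_{x_1}F=0$ off a thin set, then $F$ depends on $q$ alone.*

Indeed, almost every line parallel to a coordinate of $x_1$ meets the thin set finitely often in $\overline\Omega$. By continuity, $F$ is constant on these lines within $\Omega$, and hence on all parallel lines. Symmetry handles the other tokens.

### A.2 Proof of Theorem 1

Group the terms of $g_G-g_{G'}=0$ by their matrices. By Facts 1 and 2, each group is a function of $q$ alone. Since both layers are reduced, each group must contain exactly one head from each layer. ∎

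### A.3 Proof of Theorem 2

**Global part.** Let $G_n\in\mathcal G_{H^*}$ satisfy $\|g_{G_n}-g_{G^*}\|_{\mathrm w}\to0$. Pass to a subsequence along which the number of heads is constant, the matrices converge, and each head $F_h^n$ converges weak-* in $L^\infty(\Omega)$ to some $\widetilde F_h$.

The limits sum to $g_{G^*}$. They solve the head equations of the limiting matrices, because the coefficients converge locally with all derivatives.

Write $F_h^*$ for the heads of $G^*$. Group the terms of $\sum_h\widetilde F_h-\sum_hF_h^*=0$ by matrix and apply Fact 1. If some $P_h^*$ were not a limiting matrix, Fact 2 would make $F^*_h$ a function of $q$, which is excluded. So $G_n$ has exactly $H^*$ heads along the subsequence and, after relabeling,
$$
P_h^n\to P_h^*,\qquad \nabla_{x_1}(\widetilde F_h-F_h^*)=0\ \text{ off a thin set }S'.\tag{3}
$$
In particular, the claim about the number of heads holds for small $\rho$.

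**Local part.** If the inequality fails for all $\rho$ and $C$, there are $G_n,G'_n\in\mathcal N_{1/n}$ with
$$
\mathcal L(G_n,G'_n)>n\,\|g_{G_n}-g_{G'_n}\|_{\mathrm w}.\tag{4}
$$
Apply the global part to both sequences. Write the matrices of $G'_n$ as $P_h^n+\delta_h^nE_h^n$, with $\|E_h^n\|=1$ and $0\le\delta_h^n\to0$. Along a further subsequence, $E_h^n\to E_h$, and one index, say $h=1$, maximizes $\delta_h^n$. Then $\mathcal L(G_n,G'_n)\le\delta_1^n$.

Let $S$ be the thin set of Lemma 1 for $(P_h^*,E_h)_h$. By Fact 2, some $\chi\in C_c^\infty(\Omega\setminus(S\cup S'))$ has $\int F_1^*\nabla_{x_1}\chi\ne0$. By (3), $\int F_1^n\nabla_{x_1}\chi$ converges to this vector.

Apply Lemma 1 with $f_h$ the difference of the matched heads and $v_h=\delta_h^nF_h^n$. For large $n$,
$$
\delta_1^n\,\Big\|\int F_1^n\nabla_{x_1}\chi\Big\|\le C\|g_{G'_n}-g_{G_n}\|_{\mathrm w}.
$$
This contradicts (4). ∎

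### A.4 Proof of Theorem 3

**Step 1 (Estimation in the weak norm).** We show that
$$
\sup_{G\in\mathcal G_{H^*}}\mathbb E_G\|\hat g-g_G\|_{\mathrm w}^2\le C/n.\tag{5}
$$
Given the first half of the sample, $\hat c_{\mathbf k}$ has variance at most $C/n$ and bias $\int_\Omega g_G\overline{e_{\mathbf k}}\,(p/\tilde p-1)$. On $\Omega$,
$$
\Big|\frac p{\tilde p}-1+\frac{\hat p-p}{p}\Big|\le C(\hat p-p)^2 .
$$
To see this, note that the left side is $(\hat p-p)^2/(p\hat p)$ when $\hat p\ge1/(2B)$. Otherwise it is at most $C(1+|\hat p-p|)$, while $|\hat p-p|\ge1/(2B)$.

Let $b$ be the bandwidth. The bias of $\hat p$ is $\mathcal O(b^{\bar d})=\mathcal O(n^{-1/2})$, uniformly on $\Omega$. For $W=g_G\overline{e_{\mathbf k}}/p$, the integral $\int_\Omega W\hat p$ is an average of uniformly bounded i.i.d. variables. Hence
$$
\mathbb E\Big|\int_\Omega W(\hat p-p)\Big|^2\le C/n.
$$
The fourth-moment bound for independent sums gives
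$$
\mathbb E\Big(\int_\Omega(\hat p-p)^2\Big)^2\le C\big[b^{4\bar d}+(nb^{\bar d})^{-2}+(nb^{\bar d})^{-3}\big]\le C/n .
$$
All constants are uniform in $\mathbf k$ and $G$. Summing against the weights proves (5).

**Step 2 (Upper bound).** Let $G\in\mathcal N_{\rho/2}$. By (5), the event $\|\hat g-g_G\|_{\mathrm w}\le n^{-1/4}$ fails with probability at most $Cn^{-1/2}$.

On this event, $\widehat H\le H^*$ and $\|g_{\widehat G_n}-g_G\|_{\mathrm w}\le3n^{-1/4}$. So $\widehat G_n\in\mathcal N_\rho$ for large $n$. Theorem 2 gives $\widehat H=H^*$, and then
$$
\mathcal L(\widehat G_n,G)\le C\big(2\|\hat g-g_G\|_{\mathrm w}+n^{-1/2}\big).
$$
Off the event, the loss is at most $2B$. Taking expectations proves the bound.

**Step 3 (Lower bounds).** Approximate the gates of $G^*$ uniformly by polynomials to obtain $G_0\in\mathcal N_{\rho/4}$. Let $G_1$ be $G_0$ with one matrix moved by a distance $n^{-1/2}$. For large $n$, we have $G_1\in\mathcal N_{\rho/2}$, $\mathcal L(G_0,G_1)=n^{-1/2}$ and $\|g_{G_0}-g_{G_1}\|_\infty\le Cn^{-1/2}$. The Kullback–Leibler divergence between the two sample laws is therefore bounded. Le Cam's two-point method gives the first lower bound.

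For the second, divide $\mathcal X$ into $M\ge2n$ congruent cubes. On cube $j$, place a rescaled copy $\phi_j$ of a fixed continuous, compactly supported function with mean zero and sup norm one. Add $\beta\sum_j\epsilon_j\phi_j(q)$ to $\psi_1^*$, where $\beta=B-\|\psi^*_1\|_\infty$ and $\epsilon_j=\pm1$. This adds the same function to $g_{G^*}$.

As $M\to\infty$, each Fourier coefficient of the addition tends to zero uniformly in the signs. So all these layers lie in $\mathcal N_{\rho/2}$ for large $M$. Draw the signs independently and uniformly. At least half of the cubes contain no observed query, and their signs remain uniform given the data. The Bayes risk is thus at least $c\beta^2$. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma 1: reduction to a rank condition

**Proof overview.** We express the derivatives of $\sum_hf_h$ as a matrix applied to a reduced list of derivatives of $\mathbf f=(f_h,v_h)_h$. By analyticity, it is enough to show that this matrix is injective at one input, which may lie outside $\Omega$.

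We consider only derivatives of positive order in certain *active variables*.

- In Setting I, the active variables are $x_1,x_2,x_3$. The derivative $\partial_{x_1}^{\alpha_1}\partial_{x_2}^{\alpha_2}\partial_{x_3}^{\alpha_3}$ has *level* $\max_i|\alpha_i|$. It is *basic* if only one $\alpha_i$ is nonzero.
- In Setting II, the active variables are $x,t$. The derivative $\partial_x^\alpha\partial_t^\beta$ has *level* $|\alpha|+|\beta|$. It is *basic* if $\beta=0$.

Differentiate (2) and substitute repeatedly, in an order fixed once and for all. Each substitution lowers the multi-index in Setting I, and the number of $t$-derivatives in Setting II. It never raises the level or creates an undifferentiated term. We obtain
$$
J_k\Big(\sum_hf_h\Big)=M_k\,b_k(\mathbf f).\tag{6}
$$
Here $J_k$ lists all derivatives of level at most $k$, and $b_k$ lists the basic ones. The entries of $M_k$ are fixed polynomials in the coefficients of (2) and their active derivatives.

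**Rank claim.** *At the parameters $(P_h^\circ,E_h^\circ,0)_h$, some $M_k$ is defined and injective at some point of $\mathbb R^{\bar d}$.*

The claim implies Lemma 1 as follows. Take a maximal minor that is nonzero at that point. In Setting II, multiply it by a high power of $\prod_h\det D_xm_{P_h^\circ}$. The result is analytic on $\mathbb R^{\bar d}$; let $S$ be its zero set.

Near $\operatorname{supp}\chi$, the corresponding square submatrix stays invertible for nearby parameters. In Setting II we have $\nabla_{x_1}=\nabla_x-\nabla_t$, which has level one. So in both settings (6) yields
$$
\nabla_{x_1}\mathbf f=\mathcal D\Big(\sum_hf_h\Big),
$$
where $\mathcal D$ is a differential operator with coefficients analytic in the input and the parameters. Pair this identity with $\chi$, and apply (1) to the components of $\mathcal D^*\chi$. This gives the lemma.

**A criterion for the claim.** Fix a base point and freeze the inactive variables. Consider complex formal power series solutions of the system at $\delta=0$. Such a solution is determined by its value and its basic derivatives. Call it a *relation* if $\sum_hf_h$ is constant. Put $K_k=\ker M_k$, and suppose the following.

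- **(E)** Every choice of value and basic derivatives is attained by a formal solution.
- **(F)** For all large $k$, an element of $K_k$ whose entries of level below $k$ vanish is zero.
- **(R)** Every relation is constant.

By (F), the truncations $K_k\to K_{k-1}$ are eventually injective. The spaces are finite-dimensional, so the truncations are eventually bijective. For large $k$, an element of $K_k$ therefore extends to all levels. By (E) and (6) it comes from a relation, and by (R) it is zero. Thus $M_k$ is injective.

For the rest of the proof, fix $q$ such that the vectors $\theta_h=(P_h^\circ)^\top q$ are distinct and the vectors $\dot\theta_h=(E_h^\circ)^\top q$ are nonzero. A dot on a function of $\theta$ denotes its derivative at $\theta_h$ in direction $\dot\theta_h$.

Call $u\in\mathbb R^d$ *admissible* if:

- the numbers $\tau_h=\theta_h^\top u$ are distinct;
- $\tau_h\ne0$ whenever $\theta_h\neq0$;
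- all $\dot\tau_h=\dot\theta_h^\top u$ are nonzero.

These conditions exclude only finitely many hyperplanes.

### B.2 The rank claim in Setting I

Take all tokens equal to $q$ as the base point, and put $y_j=x_j-q$. The factor $e^{\theta^\top q}$ in the partition function does not affect the head equation, so we may use
$$
Z_h=N-3+\sum_{j=1}^3e^{\theta_h^\top y_j}.
$$

**Step 1 (Condition E).** Let $U_h=\sum_jU_{h,j}(y_j)$ and $V_h=\sum_jV_{h,j}(y_j)$ be formal series. Differentiating the head equation in $\theta$ shows that
$$
v_h=\frac{V_h}{Z_h},\qquad f_h=\frac{U_h}{Z_h}-\frac{V_h\dot Z_h}{Z_h^2}\tag{7}
$$
is a solution. Its restrictions to the three subspaces on which only one $y_j$ varies can be prescribed freely, subject to a common value at the origin. This proves (E), and shows that every formal solution has the form (7).

**Step 2 (Condition F).** Let $u$ be admissible. On the line $(y_1,y_2,y_3)=(0,su,0)$, the functions $1/Z_h$ and $\dot Z_h/Z_h^2$ become
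$$
\frac1{N-1+e^{\tau_hs}},\qquad\frac{\dot\tau_h\,s\,e^{\tau_hs}}{(N-1+e^{\tau_hs})^2}.\tag{8}
$$
If $\tau_h\ne0$, they have poles of orders one and two on the line $\operatorname{Re}s=\log(N-1)/\tau_h$. These lines are distinct. If $\tau_h=0$, they are nonzero multiples of $1$ and $s$. Hence the $2H$ functions are linearly independent, and so are their Taylor polynomials of degree below $k$, for large $k$.

Take an element as in (F), and realize it by a solution vanishing at the origin. We may then take all $U_{h,j}$ and $V_{h,j}$ to have no terms of degree below $k$. Fix $|\alpha|=k$. For $|\beta|<k$, the coefficient of $y_1^\alpha y_2^\beta$ in $\sum_hf_h$ is zero. This coefficient equals
$$
\sum_h\Big([y_1^\alpha]U_{h,1}\cdot[y_2^\beta]Z_h^{-1}-[y_1^\alpha]V_{h,1}\cdot[y_2^\beta]\big(\dot Z_hZ_h^{-2}\big)\Big).
$$
Independence forces $[y_1^\alpha]U_{h,1}=[y_1^\alpha]V_{h,1}=0$. The same argument applies to the other two tokens, proving (F).

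**Step 3 (Condition R).** Restrict a relation to $y_j=s_ju$, with $u$ admissible. Differentiate the identity $\sum_hf_h=\text{const}$ repeatedly in $s_2$, and set $s_2=s_3=0$. This gives a linear system for the series $U_{h,1}(s_1)$ and $V_{h,1}(s_1)$.

Its coefficients and right side are meromorphic on $\mathbb C$ and holomorphic at $0$. By the independence of (8), finitely many of its rows have full column rank at $s_1=0$. Cramer's rule shows that the series converge and extend meromorphically to $\mathbb C$. The same holds for the other tokens. The relation is therefore a meromorphic identity on $\mathbb C^3$.

Suppose $\tau_h\ne0$. Near the point $\big(0,0,(\log(N-1)+\mathrm i\pi)/\tau_h\big)$, the surface $Z_h=0$ is a nonconstant graph over $(s_1,s_2)$. There, $\dot Z_h$ and all other $Z_{h'}$ are nonzero. Choose an open piece of this graph that avoids the poles of all $U_{h'}$ and $V_{h'}$.

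The other terms of the relation are holomorphic across this piece, so $f_h$ is too. By (7), $V_h$ vanishes on it. Differentiating along the graph gives
$$
e^{-\tau_hs_1}V_{h,1}'(s_1)=e^{-\tau_hs_2}V_{h,2}'(s_2)=e^{-\tau_hs_3}V_{h,3}'(s_3).
$$
Since $s_1$ and $s_2$ vary independently, the common value is constant. Together with the vanishing of $V_h$ on the graph, this gives $V_h=aZ_h$ for a constant $a$. So $v_h$ is constant.

Now $f_h=(U_h-a\dot Z_h)/Z_h$, and the numerator is again a sum of functions of single tokens. The same argument makes $f_h$ constant.

At most one index remains, with $\tau_h=0$. For it,
$$
f_h=U_h/N-\dot\tau_h(s_1+s_2+s_3)V_h/N^2
$$
must be constant. Its mixed derivatives give $V_{h,i}'(s_i)+V_{h,j}'(s_j)=0$ for all three pairs $i\ne j$. So $V_h$, and hence $v_h$, is constant.

Thus $\mathbf f$ is constant when any one token moves in an admissible direction. These directions are dense, so all basic derivatives vanish. This proves (R), and the rank claim in Setting I. ∎

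### B.3 The rank claim in Setting II

Here we send three tokens to infinity. The limiting system is invariant under translation, which lets us classify its relations.

**Step 1 (The limiting system).** Freeze $x_3-x_2=0$ and $x_4=\dots=x_{N-1}=q$. For $\theta=P^\top q$, set
$$
r=\theta^\top t,\quad \ell(r)=\log(1+2e^r),\quad \bar m=x+\ell'(r)t,\quad
\gamma=\frac{e^{\theta^\top x+\ell(r)}}{N-3+e^{\theta^\top x+\ell(r)}} .
$$
Then $m_P=q+\gamma\bar m$, so
$$
D_xm_P=\gamma\big[I+(1-\gamma)\bar m\theta^\top\big],\qquad D_tm_P=\ell'(r)D_xm_P+\gamma\ell''(r)\,t\theta^\top .
$$
The Sherman–Morrison formula gives
$$
R_P=\ell'(r)I+\ell''(r)(t-r\eta)\theta^\top,\qquad \eta=\frac{(1-\gamma)\bar m}{1+(1-\gamma)\theta^\top\bar m}.\tag{9}
$$

Fix an admissible $u$, replace $x$ by $x+Tu$, and let $T\to+\infty$. If $\tau_h>0$, then $\eta\to0$. If $\tau_h<0$, then $\eta\to u/(\theta^\top u)$. For any fixed real $t_0$, the convergence is uniform on a complex neighborhood of $(x,t,\theta)=(0,t_0,\theta_h)$, so all derivatives converge.

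If $\theta_h=0$, the term containing $\eta$ in (9) is $\mathcal O(\|\theta\|^2)$ for every $T$. It then contributes to neither $R$ nor $\dot R$. In all three cases, $D_xm_P$ is invertible at the base point for large $T$.

The system at $\delta=0$ therefore converges to
$$
\nabla_tv_h=R_h^\top\nabla_xv_h,\qquad\nabla_tf_h=R_h^\top\nabla_xf_h+\dot R_h^\top\nabla_xv_h,\tag{10}
$$
where $R_h=D_t\mu_h$, evaluated at $\theta=\theta_h$, and
$$
\mu_h(t;\theta)=\begin{cases}\ell'(r)\,t,&\tau_h\ge0,\\[2pt] \ell'(r)\,t+\dfrac{\ell(r)-r\ell'(r)}{\theta^\top u}\,u,&\tau_h<0.\end{cases}
$$
The matrices $M_k$ converge as well, and injectivity is an open condition. So it suffices to verify (E), (F) and (R) for (10), at one point $(0,t_0)$.

Condition (E) holds because, for arbitrary formal series $U_h,V_h$ centered at $\mu_h(t_0)$, the pair
$$
v_h=V_h(x+\mu_h),\qquad f_h=U_h(x+\mu_h)+\nabla V_h(x+\mu_h)^\top\dot\mu_h
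$$
solves (10).

**Step 2 (Condition F).** At $t=su$, the matrix $R_h$ acts on $\mathbb R^d/\mathbb Ru$ as the scalar $\ell'(\tau_hs)$. It multiplies $u$ by $\lambda_h(\tau_hs)$, where
$$
\lambda_h(r)=\ell'(r)+r\ell''(r)\quad(\tau_h\ge0),\qquad\lambda_h(r)=\ell'(r)\quad(\tau_h<0).
$$
This description holds for nearby $\theta$ too. The corresponding eigenvalues of $\dot R_h$ are thus $\dot\tau_hs\,\ell''(\tau_hs)$ and $\dot\tau_hs\,\lambda_h'(\tau_hs)$.

We have $\ell'(0)=\lambda_h(0)=2/3$ and $\ell''(0)=2/9$. Also, $\lambda_h'(0)$ is $4/9$ for $\tau_h\ge0$ and $2/9$ for $\tau_h<0$, so the slopes $\tau_h\lambda_h'(0)$ are distinct. Take $t_0=s_0u$ with $s_0\ne0$ small. Then every $\dot R_h$, and every $R_h-R_{h'}$ with $h\ne h'$, is invertible at $t_0$.

Realize an element as in (F) by a solution vanishing at the base point, and keep its homogeneous part of degree $k$. This part solves (10) with coefficients frozen at $t_0$, and has $\sum_hf_h=0$. For $a\in\mathbb R^d$, define the commuting operators
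$$
L_{h,a}=a^\top\nabla_t-(R_ha)^\top\nabla_x .
$$
They satisfy
$$
L_{h,a}f_h=(\dot R_ha)^\top\nabla_xv_h,\qquad L_{h',a}v_h=\big((R_h-R_{h'})a\big)^\top\nabla_xv_h .
$$
In particular, any product of two operators with index $h$ kills $f_h$.

Apply to $\sum_{h'}f_{h'}=0$ one operator with index $h$ and two with each other index, choosing their vectors freely. By invertibility, all $x$-derivatives of $v_h$ of order $2H-1$ vanish. For $k\ge2H-1$, it follows that every $v_h$ is zero.

Each $f_h$ now solves the first equation of (10). Applying one operator with each other index shows in the same way that $f_h=0$. This proves (F).

**Step 3 (Reduction of condition R).** By (F), the relations form a finite-dimensional space. The commuting derivatives in $x$ preserve this space, because the coefficients of (10) do not depend on $x$. A solution with zero $x$-gradient is constant. Hence a nonconstant relation leads to one of two cases.

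*Case (i): some $x$-derivative has a nonzero eigenvalue.* Then there is a joint eigenvector, with eigenvalue $\xi\in\mathbb C^d\setminus\{0\}$. By uniqueness of formal solutions, it has the form
$$
v_h=b_he^{\xi^\top(x+\mu_h)},\qquad f_h=(a_h+b_h\xi^\top\dot\mu_h)e^{\xi^\top(x+\mu_h)} .
$$
The constant $\sum_hf_h$ must be zero, so
$$
\sum_h\big(a_h+b_h\xi^\top\dot\mu_h(t)\big)e^{\xi^\top\mu_h(t)}=0,\tag{11}
$$
with scalars $a_h,b_h$ not all zero.

*Case (ii): all $x$-derivatives are nilpotent.* Repeated differentiation produces a relation with constant gradients $\nabla_xf_h=a_h$ and $\nabla_xv_h=b_h$, not all zero. By (10), these vectors satisfy
$$
\sum_h\big(a_h^\top R_h(t)+b_h^\top\dot R_h(t)\big)=0.\tag{12}
$$

By analyticity, these identities hold for all real $t$. We rule them out by restricting to $t=su$.

For $\tau_h\ne0$, the singularities of $\ell(\tau_hs)$ lie on the line $\operatorname{Re}s=-\log2/\tau_h$. These lines are distinct, even for opposite heads; this is why we doubled one token. All other terms continue holomorphically to a vertical strip around the $h$-th line. Consequently, *the $h$-th term of (11) or (12) has no singularity at* $s_h=-\log 2/\tau_h+\mathrm i\pi/|\tau_h|$.

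**Step 4 (Excluding case (i)).** First suppose $\zeta=\xi^\top u\neq0$. For $\tau_h\ge0$, the $h$-th term of (11) is
$$
\big(a_h+b_h\zeta\dot\tau_hs^2\ell''(\tau_hs)\big)\exp\big(\zeta s\,\ell'(\tau_hs)\big).\tag{13}
$$
If $\tau_h\neq0$, the exponential has an essential singularity at $s_h$, while the prefactor is meromorphic. So the prefactor vanishes identically, and $a_h=b_h=0$.

For $\tau_h<0$, we have $\mu_h(su)=\ell(\tau_hs)u/\tau_h$. With $\kappa_h=\zeta/\tau_h$, the term is
$$
\Big[a_h+b_h\zeta\dot\tau_h\Big(\frac{s\,\ell'(\tau_hs)}{\tau_h}-\frac{\ell(\tau_hs)}{\tau_h^2}\Big)\Big]e^{\kappa_h\ell(\tau_hs)}.
$$
Winding $j$ times around $s_h$ adds $2\pi\mathrm ij$ to $\ell$. The term must be independent of $j\in\mathbb Z$. A nonconstant affine function of $j$ times $e^{2\pi\mathrm ij\kappa_h}$ is unbounded on $\mathbb Z$, so $b_h=0$. The remaining function $a_h(1+2e^{\tau_hs})^{\kappa_h}$ is nonsingular only if $a_h=0$ or $\kappa_h$ is a positive integer.

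Give the head with $\tau_h=0$, if there is one, the index $0$; otherwise put $a_0=b_0=0$. Identity (11) now reads
$$
\sum_{\tau_h<0}a_h(1+2e^{\tau_hs})^{\kappa_h}+\Big(a_0+\tfrac29b_0\zeta\dot\tau_0s^2\Big)e^{2\zeta s/3}=0 .
$$
Suppose the sum has a nonzero coefficient, and choose the one with the smallest $|\tau_h|$. Expand the integer powers. Within the sum, $e^{\tau_hs}$ appears only in this term, with coefficient $2\kappa_ha_h\ne0$. To cancel it we need $\tau_h=2\zeta/3$, that is, $\kappa_h=3/2$. This is not an integer. Hence all coefficients in the sum vanish, and then $a_0=b_0=0$.

Now suppose $\xi^\top u=0$. Then $\xi^\top\mu_h=\ell'(\theta^\top t)\,\xi^\top t$ for every $h$. Restrict (11) to $t=su'$, where $u'$ is admissible and $\xi^\top u'\ne0$. Every term has the form (13), with $u'$ in place of $u$. The essential singularities remove all terms with $\theta_h^\top u'\ne0$, whatever their sign. At most one term remains, and its coefficients must vanish too. Case (i) is impossible.

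**Step 5 (Excluding case (ii)).** Let $\tau_h\ne0$. The $h$-th term of (12) at $t=su$, applied to $u$, is
$$
(a_h^\top u)\,\lambda_h(\tau_hs)+(b_h^\top u)\,\dot\tau_hs\,\lambda_h'(\tau_hs).
$$
The two functions have poles of different orders at $s_h$, so $a_h^\top u=b_h^\top u=0$. The full term then equals
$$
\ell'(\tau_hs)\,a_h^\top+\dot\tau_hs\,\ell''(\tau_hs)\,b_h^\top ,
$$
and comparing pole orders again gives $a_h=b_h=0$.

If a head with $\theta_0=0$ remains, (12) becomes
$$
\tfrac23a_0^\top+\tfrac29\,s\,b_0^\top\big(\dot\tau_0I+u\dot\theta_0^\top\big)=0 .
$$
The matrix in parentheses is invertible, since its eigenvalues lie in $\{\dot\tau_0,2\dot\tau_0\}$. So $a_0=b_0=0$, and case (ii) is impossible.

This proves (R) and the rank claim in Setting II, and completes the proof of Lemma 1. ∎

### B.4 Proof of Proposition 1

**Part (a).** For $a,b>0$, define
$$
A(a)=(2a+1)\Big(\frac1{a^2+a+1}-\frac13\Big),\qquad\Gamma(a)=\frac{a^2-1}{a^2+a+1},
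$$
$$
\Phi(a,b)=\frac{2ab+a+b+2}{(a^2+a+1)(b^2+b+1)} .
$$
Then $A(1)=\Gamma(1)=0$. Clearing denominators gives
$$
\frac{A(a)+A(b)}{1+a+b}=\Phi(a,b)-\frac23,
$$
$$
\Phi(1/a,1/b)=ab\,\Phi(a,b)=\Phi(a,b)+\Gamma(a)+\Gamma(b).
$$

Put $w(q,z)=e^{q^\top P(z-q)}$, and define the gates
$$
\psi_+=A(w)/w,\qquad\psi_-=w\,A(1/w),\qquad\psi_0=3\Gamma(w).
$$
With $a=w(q,x_1)$ and $b=w(q,x_2)$, the identities give
$$
F_{-P,\psi_-}=F_{P,\psi_+}+F_{0,\psi_0}.
$$
At $x_2=q$, these heads equal $a\Phi(a,1)-\frac23$, $\Phi(a,1)-\frac23$ and $\Gamma(a)$. All three are nonconstant rational functions of $a$, so both layers are reduced.

**Part (b).** We use the moment encoding familiar from Deep Sets [13]. Let $V$ list all monomials of degree at most $2N-1$. By polynomial interpolation, a measure with at most $N$ atoms is determined among such measures by its integral of $V$.

The second argument of $\psi$ therefore determines the measure $Z_P^{-1}\sum_je^{q^\top Px_j}\delta_{x_j}$. Given $q$, reweight this measure by $e^{-q^\top Pz}$ and normalize it to mass $N$. This recovers the multiset of tokens.

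The target function is thus constant on the fibers of the continuous map
$$
X\mapsto\Big(q,\;Z_P^{-1}\sum_je^{q^\top Px_j}V(x_j)\Big).
$$
Since $\overline\Omega$ is compact, the target factors continuously through the image. Tietze's extension theorem then supplies $\psi$. ∎
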